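# Removing the Anchor from a Hybrid Iterative Method: An Exact Criterion for Odd Mappings and Arbitrarily Timed Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Imnang's hybrid method for a system of variational inequalities, a mixed equilibrium problem and finitely many nonexpansive mappings uses a Halpern anchor to obtain strong convergence. We determine when the anchor can be deleted for symmetric (odd) data. The parameters stay in compact admissible ranges and may be retimed: each term may be repeated finitely often or skipped. Let $\omega_n$ consist of the resolvent parameter and the effective weights of the $S$-mapping. Strong convergence holds for all symmetric data and all retimings if and only if there are no indices $n_1<n_2<\cdots$ and positive integers $L_1<L_2<\cdots$ with
$$L_{k+1}-L_k\le L_k^2\,|\omega_{n_{k+1}}-\omega_{n_k}|^2\quad\text{for all }k.$$
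When this condition fails, we construct a linear counterexample. In particular, quadratic convergence of the parameters is sufficient, and no smaller order of convergence is.

**AMS Subject Classification:** 47H09, 47H05, 47J25, 49J40.

**Key Words:** $S$-mapping, odd nonexpansive mapping, general system of variational inequalities, mixed equilibrium problem, Brjuno series

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$, and $T_1,\dots,T_N:C\to C$ are nonexpansive. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C,$$
and $B:C\to H$ is $\beta$-inverse-strongly monotone. We fix $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$.

Ceng, Wang and Yao [6] studied the problem of finding $x^*,y^*\in C$ with
$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,\qquad x\in C. \tag{1.1}$$
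The first components of its solutions are the fixed points of the nonexpansive mapping $G=P_C(I-\lambda A)P_C(I-\mu B)$. Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem asks for $x\in C$ with
$$F(x,y)+\varphi(y)\ge\varphi(x),\qquad y\in C. \tag{1.2}$$
Let $\Omega$ be the set of solutions of (1.2) that are fixed by $G,T_1,\dots,T_N$.

Imnang [8] proved that, if $\Omega\neq\emptyset$, the iteration
$$x_{n+1}=a_nv+b_nx_n+(1-a_n-b_n)S_nGJ_{r_n}x_n \tag{1.3}$$
converges strongly to $P_\Omega v$. Here $J_r$ is the resolvent of (1.2), and $S_n$ is the $S$-mapping of Kangtunyakarn and Suantai [9]. Besides bounds on the parameters, the theorem requires that $a_n\to0$, that $\sum a_n=\infty$, and that the increments of $r_n$ and of the coefficients of $S_n$ tend to zero. Thus any convergent admissible sequence of parameters will do, however long each term is kept in use.

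We ask how much of this freedom survives without the anchor $v$, that is, for
$$x_{n+1}=b_nx_n+(1-b_n)S_nGJ_{r_n}x_n,\qquad x_1\in C. \tag{1.4}$$
Hundal's example [7] shows that unanchored methods need some restriction on the data. The classical one is symmetry. Baillon, Bruck and Reich [2] proved that the iterates of an odd averaged mapping converge strongly. For one linear nonexpansive mapping, Bauschke and Gao [3] allowed arbitrary relaxation parameters in a compact subset of $(0,1)$.

Strong convergence of the iterates of a nonexpansive mapping also survives summable errors [5]. However, summability is lost when each parameter value is held for a long time. For orthogonal projections, quasi-periodic products converge strongly [12], while general products need not [10]. In a different direction, Sulaver [13] recently found sharp conditions on vanishing resolvent parameters when the anchor is kept.

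In this paper we characterize the parameter sequences for which (1.4) converges strongly for all symmetric data under every retiming (Corollary 3.6). The parameters lie in the compact ranges (2.1), but no monotonicity or regularity is assumed. The criterion is the same for linear data as for nonlinear symmetric data.

For example, let the resolvent parameter run through the values $1+\exp(-c^k)$, where $c>1$, and keep the coefficients of $S_n$ constant. Strong convergence is guaranteed for all holding times exactly when $c\ge2$. The criterion also admits sequences of infinite variation. For a single prescribed timing it is sufficient, and we do not claim that it is necessary.

## 2. Preliminaries

We keep the assumptions of [8] on (1.2):

- $\varphi$ is proper, convex and lower semicontinuous.
- $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$.
- $F(\cdot,y)$ is weakly upper semicontinuous, and $F(x,\cdot)$ is convex and lower semicontinuous.
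- Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $F(z,y)+\varphi(y)+\frac1r\langle y-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

Define a monotone operator on $\operatorname{dom}\varphi$ by
$$M_0z=\{m\in H: F(z,y)+\varphi(y)-\varphi(z)\ge\langle m,y-z\rangle\text{ for all }y\in C\}.$$

**Lemma 2.1.** ([11]) *For $x\in H$ and $r>0$ there is exactly one point $z=J_rx$ with $(x-z)/r\in M_0z$. The mapping $J_r$ is firmly nonexpansive, and its fixed points are the solutions of (1.2).*

The next identity follows by expanding both sides.

**Lemma 2.2.** *If $a+b+c=1$, then*
$$\|ax+by+cz\|^2=a\|x\|^2+b\|y\|^2+c\|z\|^2-ab\|x-y\|^2-ac\|x-z\|^2-bc\|y-z\|^2.$$

An operator $M$ is *odd* if $m\in Mz$ implies $-m\in M(-z)$. The following inequality is the standard tool for odd operators; see [1, 2]. It follows from $\langle m\pm m',z\pm z'\rangle\ge0$.

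**Lemma 2.3.** *If $M$ is odd and monotone, $m\in Mz$ and $m'\in Mz'$, then $\langle m,z\rangle\ge0$ and*
$$|\langle m,z'\rangle+\langle z,m'\rangle|\le\langle m,z\rangle+\langle m',z'\rangle.$$

The data are *symmetric* if $C=-C$, the mappings $A,B,T_j$ are odd, $\varphi$ is even and $F(-x,-y)=F(x,y)$. In this case $M_0$, $J_r$, $P_C$ and the normal cone operator $N_C$ are odd, and $0\in\Omega$.

The data are *linear* if $C=H$, $\varphi=0$ and $F(x,y)=\langle Mx,y-x\rangle$, where $M,A,B,T_j$ are bounded linear operators and $M$ is monotone. Such data are symmetric, and $M_0=M$. They satisfy the assumptions above: $x\mapsto\langle Mx,x\rangle$ is convex and continuous, and the last assumption holds with $y=0$.

The $S$-mapping is $S_n=U_{n,N}$, where $U_{n,0}=I$ and
$$U_{n,j}=\alpha_1^{n,j}T_jU_{n,j-1}+\alpha_2^{n,j}U_{n,j-1}+\alpha_3^{n,j}I.$$
The three coefficients are nonnegative and have sum one. We always assume that, for some $\eta\in(0,1/2]$,
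$$\eta\le b_n\le1-\eta,\quad \eta\le r_n\le1/\eta,\quad \alpha_1^{n,N}\ge\eta,\quad \eta\le\alpha_1^{n,j}\le1-\eta\ \ (j<N). \tag{2.1}$$
The upper bound on $r_n$ is not needed in [8].

Let $\pi_n$ denote the list consisting of $r_n$ and all the $\alpha_i^{n,j}$. A *retiming* of $\{\pi_n\}$ is a sequence $\{\pi_{\nu(n)}\}$, where $\nu:\mathbb N\to\mathbb N$ is nondecreasing and unbounded. The sequence $\{b_n\}$ is left unchanged. Define the *effective weights* by
$$w_{n,j}=\alpha_1^{n,j}\prod_{k=j+1}^N(1-\alpha_3^{n,k}),\qquad \omega_n=(r_n,w_{n,1},\dots,w_{n,N}).$$
We write $|\cdot|$ for the Euclidean norm.

**Definition 2.4.** A *ladder* for $\{\omega_n\}$ consists of indices $n_1<n_2<\cdots$ and positive integers $L_1<L_2<\cdots$ such that
$$L_{k+1}-L_k\le L_k^2\,|\omega_{n_{k+1}}-\omega_{n_k}|^2,\qquad k\ge1. \tag{2.2}$$

Consecutive vectors in a ladder are distinct. Hence a ladder for a retiming gives a ladder for the original sequence.

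We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$.

## 3. Main Results

Let the data be symmetric and let $\{x_n\}$ satisfy (1.4). Each step is nonexpansive and fixes $0$, so we may define
$$d_n=(\|x_n\|^2-\|x_{n+1}\|^2)^{1/2}.$$
Put $u_n=J_{r_n}x_n$, $y_n=P_C(u_n-\mu Bu_n)$ and $g_n=Gu_n$. The following table defines odd monotone operators $M_j$ and points $m_{n,j}\in M_jz_{n,j}$.

| $j$ | $M_j$ | $z_{n,j}$ | $m_{n,j}$ |
|---|---|---|---|
| $0$ | $M_0$ | $u_n$ | $(x_n-u_n)/r_n$ |
| $1,\dots,N$ | $I-T_j$ | $U_{n,j-1}g_n$ | $z_{n,j}-T_jz_{n,j}$ |
| $N+1$ | $\lambda A$ | $y_n$ | $\lambda Ay_n$ |
| $N+2$ | $\mu B$ | $u_n$ | $\mu Bu_n$ |
| $N+3$ | $N_C$ | $y_n$ | $u_n-\mu Bu_n-y_n$ |
| $N+4$ | $N_C$ | $g_n$ | $y_n-\lambda Ay_n-g_n$ |

Number the coordinates of $\omega_n$ from $0$ to $N$, and put $\omega_{n,j}=1$ for $j>N$.

**Lemma 3.1.** *We have*
$$x_n-x_{n+1}=(1-b_n)\sum_{j=0}^{N+4}\omega_{n,j}m_{n,j}. \tag{3.1}$$
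*Moreover, with constants depending only on $N,\eta,\lambda/\alpha,\mu/\beta$,*
$$\|m_{n,j}\|+\|z_{n,j}-x_n\|\lesssim d_n,\qquad \langle m_{n,j},z_{n,j}\rangle\lesssim d_n^2. \tag{3.2}$$

*Proof.* We suppress $n$. The definition of $U_j$ gives
$$g-U_jg=\alpha_1^jm_j+(1-\alpha_3^j)(g-U_{j-1}g). \tag{3.3}$$
Thus $g-Sg=\sum_{j=1}^Nw_jm_j$, and (3.1) follows from the table.

The norms are nonincreasing along the chain
$$x,\quad u,\quad u-\mu Bu,\quad y,\quad y-\lambda Ay,\quad g,\quad Sg.$$
Also,
$$d^2=(1-b)(\|x\|^2-\|Sg\|^2)+b(1-b)\|x-Sg\|^2.$$
Hence $\|x-Sg\|\lesssim d$, and each decrease of the squared norm along the chain is $\lesssim d^2$.

The first, third and fifth steps go from $z+cm$ to $z$, with $c\in\{r,1\}$. The decrease is $2c\langle m,z\rangle+c^2\|m\|^2$. The second and fourth steps go from $z$ to $z-m$. The decrease is $2\langle m,z\rangle-\|m\|^2$, where
$$\|m\|^2\le\max\{\lambda/\alpha,\mu/\beta\}\langle m,z\rangle$$
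and the maximum is less than $2$. This proves (3.2) for $j=0$ and $j>N$. It also gives $\|g-x\|+\|g-Sg\|\lesssim d$.

For the remaining indices, consider the nonnegative numbers
$$p_j=\|g\|^2-\|U_jg\|^2,\qquad q_j=\|z_j\|^2-\|T_jz_j\|^2.$$
By Lemma 2.2,
$$p_j\ge\eta\big(p_{j-1}+q_j+\alpha_2^j\|m_j\|^2+\alpha_3^j\|T_jz_j-g\|^2\big).$$
Since $p_N\lesssim d^2$, downward induction shows that every term in parentheses is $\lesssim d^2$.

We now proceed upward from $z_1=g$. Suppose that $\|z_j-g\|\lesssim d$. If $j<N$, then $\max\{\alpha_2^j,\alpha_3^j\}\ge\eta/2$. In either case $\|m_j\|\lesssim d$, and (3.3) gives $\|z_{j+1}-g\|\lesssim d$. If $j=N$, then (3.3) and $\|g-Sg\|\lesssim d$ give $\|m_N\|\lesssim d$. Finally, $2\langle m_j,z_j\rangle=q_j+\|m_j\|^2\lesssim d^2$. □

It is convenient to use continuous time. Put $\tau_1=0$ and $\tau_{n+1}=\tau_n+1-b_n$. Let $x(t)$ be the piecewise linear curve with $x(\tau_n)=x_n$. On $[\tau_n,\tau_{n+1})$, let $\omega(t),d(t),m_j(t),z_j(t)$ take their values at index $n$. Then, with right derivatives at the points $\tau_n$,
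$$x'=-\sum_j\omega_jm_j,\qquad \|x'\|+\|z_j-x\|\lesssim d,\qquad \int_{\tau_n}^\infty d^2\le\|x_n\|^2. \tag{3.4}$$
Here $\omega_j=\omega_j(t)$ denotes the $j$th weight at time $t$.

**Lemma 3.2.** *Let $\Gamma(s,t)=\langle x'(s),x(t)\rangle+\langle x(s),x'(t)\rangle$. With a constant that may also depend on $\|x_1\|$,*
$$|\Gamma(s,t)|\lesssim|\omega(s)-\omega(t)|\,d(t)+d(s)^2+d(t)^2.$$

*Proof.* Apply Lemma 2.3 to $M_j$ at the times $s$ and $t$. Replacing $z_j$ by $x$ on its left side causes an error $O(d(s)d(t))$. Thus
$$\langle m_j(s),x(t)\rangle=-\langle x(s),m_j(t)\rangle+O(d(s)^2+d(t)^2).$$
By (3.4),
$$\Gamma(s,t)=\sum_j(\omega_j(s)-\omega_j(t))\langle x(s),m_j(t)\rangle+O(d(s)^2+d(t)^2).$$
Now use (3.2) and $\|x(s)\|\le\|x_1\|$. □

For an interval $E$, let $\operatorname{osc}E$ be the diameter of $\omega(E)$. For $\ell>0$, define
$$V_\ell(E)=\sup\sum_k|\omega(t_k')-\omega(t_k)|^2.$$
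The supremum is over finite, possibly empty, families $t_1<t_1'\le t_2<t_2'\le\cdots$ in $E$ such that $|\omega(t_k')-\omega(t_k)|\ge1/\ell$ for every $k$. It is attained when $E$ is bounded.

The absence of a ladder is used only through the next lemma.

**Lemma 3.3.** *Suppose that $\{\omega_n\}$ has no ladder. Let $p\in\mathbb N$, $s_p\ge0$ and $\ell_p=s_{p+1}-s_p\ge1$. Then there are an integer $q>p$, times $s_{p+1}<\dots<s_{q+1}=\infty$ and numbers $\ell_{p+1},\dots,\ell_q$ such that, for $p<i\le q$,*
$$\ell_i\ge4^{i+1}\ell_{i-1},\qquad \ell_{i-1}\operatorname{osc}[s_{i-1},s_i]\le4^{-i}\sqrt{\ell_i}, \tag{3.5}$$
$$\ell_iV_{\ell_i}([s_i,s_{i+1}))\le4^{-i}. \tag{3.6}$$

*Proof.* Put $Q_p=1+(\operatorname{osc}[s_p,s_{p+1}])^2$. For $i=p+1,p+2,\dots$, set
$$\ell_i=16^i\ell_{i-1}^2Q_{i-1}.$$
Let $s_{i+1}$ be the first $t>s_i$ with $\ell_iV_{\ell_i}([s_i,t])\ge4^{-i}$, and put $Q_i=V_{\ell_i}([s_i,s_{i+1}])$. This makes sense because $t\mapsto V_{\ell_i}([s_i,t])$ is a nondecreasing right-continuous step function. If there is no such $t$, put $s_{i+1}=\infty$ and stop.

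The construction gives (3.6). Whenever $Q_i$ is defined, we have $\ell_iQ_i\ge4^{-i}$ and $(\operatorname{osc}[s_i,s_{i+1}])^2\le Q_i$. For $i>p$, the latter holds because $Q_i>0$ forces the oscillation to be at least $1/\ell_i$. These two inequalities give (3.5).

Suppose that the construction never stops. For each $i>p$, choose a family of pairs attaining $Q_i$. Concatenate these families into $t_1<t_1'\le t_2<t_2'\le\cdots$, and put $\delta_k=|\omega(t_k')-\omega(t_k)|$. Starting from $\sigma_1=t_1$, use the triangle inequality to choose $\sigma_{k+1}\in\{t_k,t_k'\}$ with
$$\Delta_k:=|\omega(\sigma_{k+1})-\omega(\sigma_k)|\ge\delta_k/2.$$
The times $\sigma_k$ are nondecreasing and consecutive values differ. So $\{\omega(\sigma_k)\}$ is a subsequence of $\{\omega_n\}$.

Put $\Lambda_i=16^{i+3}\ell_i$. Take an integer $L_1\ge\Lambda_{p+1}$ and define
$$L_{k+1}=L_k+\lfloor\Delta_k^2L_k^2\rfloor.$$
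Suppose that $L_k\ge\Lambda_i$ at the first pair of the $i$th family. Throughout that family, $\Delta_kL_k\ge\Lambda_i/(2\ell_i)\ge1$. Hence
$$L_{k+1}-L_k\ge\max\{1,\ \delta_k^2\Lambda_i^2/8\}.$$
After the last pair of the family, the value reached is at least
$$Q_i\Lambda_i^2/8=16^{i+5}\ell_{i+1}/8\ge\Lambda_{i+1}.$$
By induction, $\{L_k\}$ is strictly increasing. We have constructed a ladder, which is a contradiction. □

In the next proof we follow the norm of a local Abel mean of the orbit, changing the averaging scale as prescribed by Lemma 3.3. Step 3 tests early increments against a late vector with small residual. This is related to Sakai's argument for projections [12].

**Theorem 3.4.** *Let the data be symmetric and let (2.1) hold. If $\{\omega_n\}$ has no ladder, then every sequence generated by (1.4) converges strongly to a point of $\Omega$.*

*Proof.* Let $\rho=\lim\|x_n\|$. Since $d_n\to0$, we also have $\|x(t)\|\to\rho$. Let $z$ be a weak cluster point of $\{x_n\}$. We first prove that $\|z\|=\rho$.

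Suppose otherwise, and fix $\|z\|<\rho_0<\rho_1<\rho_2<\rho$. Choose $p$ and $s_p$ so large that $\|x(t)\|\ge\rho_2$ for $t\ge s_p$ and
$$\varepsilon:=2^{-p}+\int_{s_p}^\infty d^2$$
is as small as required below. By Mazur's lemma, there are $s_{p+1}\ge s_p+1$ and $\xi_p\in\operatorname{conv}x([s_p,s_{p+1}])$ with $\|\xi_p\|\le\rho_0$. Apply Lemma 3.3. The constants below may depend on $\|x_1\|$ and $\rho_2-\rho_1$, but not on $p$ or on the partition.

Call $i\in\{p,\dots,q\}$ *long* if $s_{i+1}-s_i\ge\ell_i$. Both $p$ and $q$ are long. Put $\Phi(y)=\min\{\|y\|^2,\rho_1^2\}$.

**Step 1: local means.** Fix a long $i>p$, and write
$$\ell=\ell_i,\qquad R=\ell/i,\qquad D_i=\int_{s_i}^{s_{i+1}}d^2,\qquad E=\{s\ge s_i:s+\ell\le s_{i+1}\}.$$
Define a probability density on $[0,\ell]$, and the corresponding mean, by
$$\kappa(t)=\frac{e^{-t/R}}{R(1-e^{-i})},\qquad \widehat f(s)=\int_0^\ell\kappa(t)f(s+t)\,dt.$$
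For $s\in E$, Jensen's inequality and $\kappa\le2/R$ give the first chain below, and Fubini's theorem gives the last inequality:
$$\widehat d(s)^2\le\widehat{d^2}(s)\le\frac{2D_i}{R}\lesssim\frac1R,\qquad \int_E\widehat{d^2}\le D_i. \tag{3.7}$$
The curve $\widehat x$ is continuously differentiable, and its derivative is the mean of $x'$. Integration by parts yields
$$R\,\widehat x{}'(s)=\widehat x(s)-x(s)+O(2^{-i}),\qquad \|\widehat x{}'(s)\|\lesssim\min\{\widehat d(s),1/R\}. \tag{3.8}$$

Put $o(s)=\operatorname{osc}[s,s+\ell)$. Averaging Lemma 3.2 in both variables gives
$$|\langle\widehat x(s),\widehat x{}'(s)\rangle|\lesssim o(s)\widehat d(s)+\widehat{d^2}(s). \tag{3.9}$$
Let $o_*(s)=o(s)$ when $o(s)\ge1/\ell$, and $o_*(s)=0$ otherwise. We have
$$o(s)\le2^{-i}\ell^{-1/2}\quad(s\in E),\qquad \int_Eo_*^2\le4^{-i}. \tag{3.10}$$
The first bound follows from (3.6) and $\ell\ge4^i$. For the second, fix $a\in[0,\ell)$. The windows $[s,s+\ell)$ with $s\in E\cap(a+\ell\mathbb Z)$ are disjoint. So the sum of $o_*(s)^2$ over these $s$ is at most $V_\ell([s_i,s_{i+1}))$. Integrate over $a$ and use (3.6).

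**Step 2: moving through a long interval.** Suppose that $s\in E$ and $\|\widehat x(s)\|<\rho_1$. Then $\|\widehat x(s)-x(s)\|\ge\rho_2-\rho_1$. Since $2^{-i}\le\varepsilon$ is small, (3.8) gives $1/\ell\le1/R\lesssim\widehat d(s)$. Thus an oscillation smaller than $1/\ell$ contributes only $O(\widehat{d^2}(s))$ to (3.9).

On the set where $\|\widehat x\|\ge\rho_1$, the derivative of $\Phi(\widehat x)$ vanishes almost everywhere. Therefore
$$\frac{d}{ds}\Phi(\widehat x(s))\lesssim o_*(s)\widehat d(s)+\widehat{d^2}(s)\quad\text{for almost every }s\in E.$$
By (3.7), (3.10) and the Cauchy–Schwarz inequality,
$$\Phi(\widehat x(s))-\Phi(\widehat x(s_i))\lesssim2^{-i}+D_i,\qquad s\in E. \tag{3.11}$$
If $i<q$, define $\xi_i=\widehat x(s_{i+1}-\ell_i)$.

**Step 3: entering a long interval.** Let $h$ be the largest long index below $i$. Put
$$\Pi_i=[s_{h+1}-\ell_h,\ s_i],\qquad y=\widehat x(s_i).$$
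Then $\xi_h$ belongs to the closed convex hull of $x(\Pi_i)$.

No index strictly between $h$ and $i$ is long. Hence, for $h\le j<i$, the part of $\Pi_i$ to the left of $s_{j+1}$ has length at most $\ell_h+\dots+\ell_j\le2\ell_j$. By (3.5), $|\Pi_i|\le4^{-i}\ell$ and
$$\int_{\Pi_i}|\omega(s)-\omega(s_i)|\,ds\le2\sum_{j=h}^{i-1}\ell_j\operatorname{osc}[s_j,s_{j+1}]\le2\sum_{j=h+1}^i4^{-j}\sqrt{\ell_j}\lesssim4^{-i}\sqrt\ell.$$
The last step holds because each term of the last sum is at least twice the preceding one. By (3.10), the same final bound holds with $\omega(s_i+t)$ in place of $\omega(s_i)$, for $0\le t<\ell$.

Now
$$\langle x'(s),y\rangle=\int_0^\ell\kappa(t)\Gamma(s,s_i+t)\,dt-\langle x(s),\widehat x{}'(s_i)\rangle.$$
Lemma 3.2, (3.7) and (3.8) therefore give
$$\int_{\Pi_i}|\langle x'(s),y\rangle|\,ds\lesssim4^{-i}\sqrt{\ell/R}+\int_{\Pi_i}d^2+\frac{|\Pi_i|}R\lesssim2^{-i}+\int_{\Pi_i}d^2.$$
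The left side is an upper bound for $|\langle x(s_i)-\xi_h,y\rangle|$. On the other hand, (3.7)–(3.10) give
$$|\langle y-x(s_i),y\rangle|\lesssim2^{-i}+R\,o(s_i)\widehat d(s_i)+R\,\widehat{d^2}(s_i)\lesssim2^{-i}+D_i.$$
Since $\|y\|^2-\|\xi_h\|^2\le2\langle y-\xi_h,y\rangle$, we conclude that
$$\Phi(\widehat x(s_i))-\Phi(\xi_h)\lesssim2^{-i}+D_i+\int_{\Pi_i}d^2. \tag{3.12}$$

**Step 4: conclusion.** The intervals $\Pi_i\subset[s_h,s_i]$ have disjoint interiors. Add (3.11) and (3.12) over the long indices $i>p$. For the mean belonging to $i=q$, we obtain
$$\Phi(\widehat x(s))\le\rho_0^2+O(\varepsilon)<\rho_1^2,\qquad s\ge s_q.$$
However,
$$\|\widehat x(s)-x(s)\|\lesssim\int_s^{s+\ell_q}d\longrightarrow0\qquad(s\to\infty).$$
Thus $\|\widehat x(s)\|\to\rho>\rho_1$, a contradiction.

Hence $\|z\|=\rho$, and a subsequence of $\{x_n\}$ converges strongly to $z$. By (3.2), we may pass to the limit along this subsequence in
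$$T_jz_{n,j}=z_{n,j}-m_{n,j}\ \ (1\le j\le N),\qquad Gu_n=g_n,\qquad J_1(u_n+m_{n,0})=u_n.$$
This gives $z\in\Omega$. Consequently $\|x_n-z\|$ is nonincreasing, and so it tends to zero. □

We turn to the converse. The orbit will follow a bump that travels along the real line. Each change of parameters slows the bump, and the ladder determines its speeds.

**Theorem 3.5.** *Let (2.1) hold, and let $(n_k,L_k)$ be a ladder for $\{\omega_n\}$. There are linear data on $L^2(\mathbb R)$, with $B=0$ and every $T_j$ firmly nonexpansive, a point $x_1$ and positive integers $h_k$ with the following property. If (1.4) uses $\pi_{n_1}$ for $h_1$ steps, then $\pi_{n_2}$ for $h_2$ steps, and so on, then $\{x_n\}$ has no strongly convergent subsequence.*

*Proof.* **Step 1: speeds.** Write $\omega^k=\omega_{n_k}$ and $\Delta_k=|\omega^{k+1}-\omega^k|>0$. Put
$$f(L)=L(1+\log L)^2,\qquad \theta_k=1/f(L_k)\le1.$$
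The $L_k$ are distinct integers, so $\sum\theta_k<\infty$. Since $\{\Delta_k\}$ is bounded, (2.2) gives $1+\log L_{k+1}\lesssim1+\log L_k$. Hence
$$f(L_{k+1})-f(L_k)\lesssim(L_{k+1}-L_k)(1+\log L_k)^2.$$
Using (2.2) once more, we get
$$\frac{(\theta_k-\theta_{k+1})^2}{\Delta_k^2\theta_{k+1}}\lesssim\frac{(L_{k+1}-L_k)^2}{\Delta_k^2L_k^2f(L_{k+1})}\le\int_{L_k}^{L_{k+1}}\frac{dL}{f(L)}.$$
The right side is summable in $k$.

Define $X^k\in\mathbb R^{N+2}$ by requiring that, for all $\omega\in\mathbb R^{N+1}$,
$$X^k\cdot(\omega,1)=\theta_{k+1}+(\theta_k-\theta_{k+1})\frac{(\omega-\omega^{k+1})\cdot(\omega^k-\omega^{k+1})}{\Delta_k^2}.$$
Then $|X^k|\lesssim\theta_{k+1}+(\theta_k-\theta_{k+1})/\Delta_k$. Therefore
$$X^k\cdot(\omega^k,1)=\theta_k,\qquad X^k\cdot(\omega^{k+1},1)=\theta_{k+1},\qquad \sum_k\frac{|X^k|^2}{\theta_{k+1}}<\infty. \tag{3.13}$$
Put $X^0=X^1$.

**Step 2: the moving bump.** Let $\sigma_1=0$, and let $\sigma_{k+1}$ be the first point $\tau_n$ with $\tau_n\ge\sigma_k+2/\theta_k$. Then
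$$2\le\theta_k(\sigma_{k+1}-\sigma_k)\le3.$$
Use $\pi_{n_k}$ at the steps $n$ with $\sigma_k\le\tau_n<\sigma_{k+1}$. This defines $h_k$. From now on, $\omega(t)$ refers to this retiming.

Let $\zeta$ be continuous, with $\zeta(0)=0$ and slope $\theta_k$ on $[\sigma_k,\sigma_{k+1}]$. Put $\zeta_k=\zeta(\sigma_k)$. Choose $\psi\in C_c^\infty(0,1)$ of $L^2$ norm one, and set $\psi_t=\psi(\,\cdot-\zeta(t))$. Then $\psi_t\rightharpoonup0$ as $t\to\infty$.

Choose a smooth function $X:\mathbb R\to\mathbb R^{N+2}$ as follows. It equals $X^0$ on $(-\infty,0]$ and $X^{k-1}$ on $[\zeta_k,\zeta_k+1]$. On $[\zeta_k+1,\zeta_{k+1}]$, it moves along the segment from $X^{k-1}$ to $X^k$. The latter interval has length at least one. By (3.13), we can thus arrange that
$$X\cdot(\omega^k,1)=\theta_k,\qquad |X|+|X'|\lesssim|X^{k-1}|+|X^k|\quad\text{on }[\zeta_k,\zeta_{k+1}+1].$$
This interval contains the support of $\psi_t$ for $\sigma_k\le t<\sigma_{k+1}$.

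Let $X_0,\dots,X_{N+1}$ be the components of $X$. For $\phi\in C_c^\infty(\mathbb R)$, define
$$K_j\phi=X_j\phi'+\tfrac12X_j'\phi.$$
Then $\langle K_j\phi,\phi\rangle=\frac12\int(X_j\phi^2)'=0$. The properties of $X$ give
$$\frac d{dt}\psi_t=-\sum_{j=0}^{N+1}\omega_j(t)K_j\psi_t. \tag{3.14}$$
Moreover, the function $\chi(t)=\sum_j\|K_j\psi_t\|$ satisfies
$$\int_0^\infty\chi^2\lesssim\sum_k\frac{|X^{k-1}|^2+|X^k|^2}{\theta_k}<\infty, \tag{3.15}$$
by (3.13) and because $\{\theta_k\}$ is decreasing.

**Step 3: the data.** Fix $\gamma>\max\{\alpha/\lambda,\ N+1+1/\eta\}$. The Cayley transform
$$\phi+\gamma K_j\phi\longmapsto\phi-\gamma K_j\phi$$
is a well-defined linear isometry. Extend it by continuity to the closure of its domain, and by zero on the orthogonal complement. Call the resulting partial isometry $W_j$, and put
$$Z_j=(I-W_j)/(2\gamma).$$
Since $W_j$ is nonexpansive, $Z_j$ is $\gamma$-inverse-strongly monotone and $\|Z_j\|\le1/\gamma$. From $W_j^*(\phi-\gamma K_j\phi)=\phi+\gamma K_j\phi$, we obtain
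$$\langle Z_jz,\phi\rangle=\langle\gamma Z_jz-z,K_j\phi\rangle,\qquad z\in L^2(\mathbb R),\ \phi\in C_c^\infty(\mathbb R). \tag{3.16}$$

Take
$$F(x,y)=\langle Z_0x,y-x\rangle,\qquad T_j=I-Z_j,\qquad A=Z_{N+1}/\lambda,\qquad B=0.$$
These are admissible linear data, and each $T_j$ is firmly nonexpansive. We have $m_{n,j}=Z_jz_{n,j}$ for $j\le N+1$, and $m_{n,j}=0$ otherwise.

Since $\|z_{n,j}\|\le\|x_n\|$, formula (3.1) shows that the linear map $x_n\mapsto x_{n+1}$ is within distance $(N+1+1/\eta)/\gamma<1$ of $I$. It is therefore invertible. Given any $n_*$, we can thus choose $x_1$ so that $x_{n_*}=\psi_{\tau_{n_*}}$.

**Step 4: failure of strong convergence.** By (3.4), (3.14) and (3.16), almost everywhere,
$$\frac d{dt}\langle x(t),\psi_t\rangle=\sum_{j=0}^{N+1}\omega_j(t)\big\langle z_j(t)-x(t)-\gamma m_j(t),K_j\psi_t\big\rangle.$$
By Lemma 3.1, its absolute value is at most $c\,d(t)\chi(t)$, with $c$ independent of $x_1$. Also $\int_{\tau_{n_*}}^\infty d^2\le1$ by (3.4). Hence
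$$\langle x_n,\psi_{\tau_n}\rangle\ge1-c\Big(\int_{\tau_{n_*}}^\infty\chi^2\Big)^{1/2},\qquad n\ge n_*.$$
By (3.15), the right side is at least $1/2$ if $n_*$ is large. Since $\psi_{\tau_n}\rightharpoonup0$, no subsequence of $\{x_n\}$ converges strongly. □

Theorems 3.4 and 3.5, together with the observation after Definition 2.4, give the characterization.

**Corollary 3.6.** *For sequences $\{\pi_n\}$ and $\{b_n\}$ satisfying (2.1), the following are equivalent.*

1. *For every retiming, all symmetric data in any real Hilbert space and every initial point, (1.4) converges strongly.*
2. *For every retiming, all linear data on $L^2(\mathbb R)$ and every initial point, (1.4) converges strongly.*
3. *The sequence $\{\omega_n\}$ has no ladder.*

## 4. Applications

We continue to assume (2.1). For geometrically convergent weights, the criterion reduces to a series of the kind used by Brjuno [4] in small divisor problems.

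**Theorem 4.1.** *Let $0<\varepsilon_{k+1}\le q\varepsilon_k$ for all $k$, where $q<1$. Let $\omega_\infty\in\mathbb R^{N+1}$, and put*
$$\mathcal B=\sum_{k=1}^\infty2^{-k}\log\frac1{\varepsilon_k}.$$

*(a) If $|\omega_k-\omega_\infty|\le\varepsilon_k$ for all $k$ and $\mathcal B=\infty$, then (1.4) converges strongly for all symmetric data and every retiming.*

*(b) If $|\omega_k-\omega_\infty|=\varepsilon_k$ for all $k$ and $\mathcal B<\infty$, then strong convergence fails for some linear data, some initial point and a retiming that skips no term.*

*Proof.* (a) Suppose that there is a ladder. Since $n_k\ge k$, we have
$$L_{k+1}-L_k\le4\varepsilon_k^2L_k^2.$$
Thus $1/L_k-1/L_{k+1}\le4\varepsilon_k^2$. Summing from $k$ to infinity gives $1/L_k\le4\varepsilon_k^2/(1-q^2)$. Combining these bounds, we get $L_{k+1}\le c\,\varepsilon_k^2L_k^2$ with $c=8/(1-q^2)$. Therefore
$$2^{-k}\log\frac1{\varepsilon_k}\le2^{-k}\log L_k-2^{-k-1}\log L_{k+1}+2^{-k-1}\log c.$$
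Summation gives $\mathcal B<\infty$, a contradiction. Now apply Corollary 3.6.

(b) Put $\delta_k=(1-q)\varepsilon_k$, so that $\delta_k\le|\omega_{k+1}-\omega_k|$. Since $\mathcal B<\infty$, the products
$$\Lambda_k=\prod_{j=0}^\infty\delta_{k+j}^{-2^{-j}}$$
are finite and positive. They satisfy $\Lambda_{k+1}=\delta_k^2\Lambda_k^2$ and $\Lambda_{k+1}\ge q^{-2}\Lambda_k$. For a sufficiently large $a\ge2$, the integers $L_k=\lceil a\Lambda_k\rceil$ increase strictly, and
$$L_{k+1}\le2a\Lambda_{k+1}\le\delta_k^2L_k^2.$$
This is a ladder with $n_k=k$, so Theorem 3.5 applies. □

**Corollary 4.2.** *Let $c>1$. Vary the parameters in one of the following two ways, keeping the other entries of $\pi_k$ constant:*
$$r_k=1+e^{-c^k},\qquad\text{or}\qquad(\alpha_1^{k,N},\alpha_2^{k,N},\alpha_3^{k,N})=\big(\tfrac12+e^{-c^k},\ \tfrac12-e^{-c^k},\ 0\big).$$
*Then (1.4) converges strongly for all symmetric data, all initial points and all finite holding times if and only if $c\ge2$.*

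*Proof.* Apply Theorem 4.1 with $\varepsilon_k=e^{-c^k}$. Here $\mathcal B=\sum_k(c/2)^k$. □

For $c<2$, the resulting linear examples satisfy every hypothesis of [8, Theorem 3.2] except $\sum a_n=\infty$. On the other hand, Theorem 4.1(a) applies whenever $|\omega_k-\omega_\infty|=O(\vartheta^{2^k})$ for some $\vartheta\in(0,1)$, and so to every quadratically convergent parameter sequence.

The criterion imposes no summability condition on the increments.

**Theorem 4.3.** *Let $\phi:(0,\infty)\to(0,\infty)$ be arbitrary, and keep the coefficients of $S_n$ constant. There is a sequence $r_n\to1$ in $[1,2]$, with consecutive terms distinct, such that*
$$\sum_n\phi(|r_{n+1}-r_n|)=\infty$$
*and (1.4) converges strongly for all symmetric data and every retiming.*

*Proof.* We build $\{r_n\}$ in blocks. Let $E_i$ be the number of terms before block $i$, and put
$$\delta_i=\tfrac12(2i)^{-2^{E_i}}.$$
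Block $i$ consists of $\lceil1/\phi(\delta_i)\rceil$ copies of the pair $1,\,1+\delta_i$. Then $\delta_i\downarrow0$, and each block contributes at least $1$ to the series.

Suppose that there is a ladder. Then $L_{k+1}\le2L_k^2$, so $2L_k\le(2L_1)^{2^{k-1}}$. Take $i\ge L_1$ and $k=E_i+1$. Since $n_k>E_i$, condition (2.2) gives
$$L_{k+1}-L_k\le\delta_i^2L_k^2<1.$$
This is impossible, so Corollary 3.6 applies. □

Finally, we consider common zeros of maximal monotone operators, as in [8, Theorem 4.3]. When only the $S$-mapping is present, the criterion involves the ratios of its effective weights.

**Theorem 4.4.** *Let $N\ge2$. Given odd maximal monotone operators $B_1,\dots,B_N$ on a real Hilbert space, let $S_n$ be generated by $T_j=(I+B_j)^{-1}$. The iteration*
$$x_{n+1}=b_nx_n+(1-b_n)S_nx_n$$
*converges strongly to a common zero for all such operators, all initial points and all retimings if and only if the sequence*
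$$\widetilde\omega_n=(w_{n,1},\dots,w_{n,N-1})/w_{n,N}$$
*has no ladder. If it has a ladder, the operators in a counterexample can be chosen bounded and linear.*

*Proof.* Take $C=H$, $F=0$, $\varphi=0$ and $A=B=0$. With $\widetilde\omega_{n,N}=1$, formula (3.1) becomes
$$x_n-x_{n+1}=(1-b_n)w_{n,N}\sum_{j=1}^N\widetilde\omega_{n,j}m_{n,j}.$$
Use the time steps $\tau_{n+1}-\tau_n=(1-b_n)w_{n,N}\in[\eta^2,1]$. Then (3.4) holds with $\widetilde\omega$ in place of $\omega$. The proofs of Lemmas 3.2 and 3.3 and of Theorem 3.4 apply unchanged, which gives sufficiency.

For necessity, repeat the proof of Theorem 3.5 with the vectors $(\widetilde\omega_{n_k},1)\in\mathbb R^N$ and these time steps, choosing the holding times successively. The constant last coordinate now belongs to $T_N$ instead of $A$. We obtain invertible, linear, firmly nonexpansive mappings $T_j=I-Z_j$. They are the resolvents of the bounded monotone linear operators $B_j=T_j^{-1}-I$. □
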